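# A Square-Root Law for Energy-Limited Wireless Federated Learning with Differential Privacy against a Noiseless Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a parameter server (PS) can learn over a Gaussian multiple-access channel when differential privacy (DP) must hold for the noiseless superposition of the signals. Each of $n$ clients has a hard energy budget $E$, and the clients share no secret in advance. For every interactive protocol with $\rho$-zero-concentrated DP, at any bandwidth, the channel output carries $O(\Gamma)$ nats about the data, where

$$\Gamma=\min\{n^2\rho,\ n^2E,\ \sqrt{n^3\rho E}\}.$$

Two minimax rates follow for $\rho\le1$ and smooth, strongly convex losses with bounded gradients in dimension $d$. If clients encode only their current samples, which may be correlated across clients, the optimal gap has order $\min\{1,d/\Gamma\}$. Federated stochastic gradient descent attains it with $T$ iterations and random projection to dimension $r$, where $rT\asymp\Gamma$. If clients store their data and the condition number is bounded, the optimal gap has order $\min\{1,\frac d{n^2\rho}+\frac d{n^2E}+\frac{d^2}{n^3\rho E}\}$. For clients that draw fresh randomness in each iteration, both rates persist up to logarithmic factors under average power constraints and $(\epsilon,\delta)$-DP, provided $\epsilon\le1$, $\delta$ is polynomially small and $d$ is at least logarithmic.

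## I. Introduction

In federated learning (FL) with over-the-air computation (*AirComp*), the channel adds the clients' updates together with their artificial noise. Every client is thus protected by the noise of all the others. However, this noise must be transmitted, and it must cover every dimension that carries data.

Sonee, Rini and Huang [1] observed that a random projection from $d$ to $r$ dimensions concentrates a fixed noise budget on fewer coordinates. After dropping the receiver noise from their privacy bound, they obtain a privacy loss smaller by about $\sqrt{r/d}$, while convergence slows by about $d/r$. They then optimize $r$ within their scheme. This leaves open whether the tension belongs to that scheme or to the channel. Nonlinear codes, correlated noise or key agreement through feedback might remove it. We show that, under the conditions stated below, none of them does.

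#### Literature Review

Private AirComp with artificial noise was analyzed in [2]. If the receiver noise is trusted, it can replace the artificial noise [3], [4]. But the PS controls the receiver and the pilots, which led [5] to exclude receiver noise from the privacy guarantee. We do the same. These works analyze particular schemes.

Converses for over-the-air estimation and optimization without privacy appear in [6]–[8], and for optimization under local information constraints in [9]. The noise variance needed by unbiased private mechanisms for a fixed query is characterized in [10]. Those bounds do not cover interactive protocols, in which the clients' noise can become dependent through feedback. To our knowledge, no earlier converse gives the term $\sqrt{n^3\rho E}$.

#### Contributions

1. We bound by $\sqrt2\,\Gamma$ the information delivered by any protocol with concentrated DP, hard energy budgets and no pre-shared secret (Theorem 1). Clients may have arbitrary memory. The PS follows the protocol and colludes with nobody.
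2. We show that one-bit random projection with $rT\asymp\Gamma$ is minimax optimal for streaming data that may be correlated across clients (Theorems 2 and 3). At fixed $E$ and $\rho$, the best possible gap decays as $n^{-3/2}$, whereas a trusted curator achieves $n^{-2}$. We also find the rate for stored data with bounded condition number.
3. For clients without private random state, we extend both lower bounds, up to logarithms, to $(\epsilon,\delta)$-DP with small $\delta$ and to average power (Theorem 4). Privacy is assumed only for the whole transcript.

#### Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the trace norm. Information is measured in nats. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## II. Preliminaries

### A. Federated Learning

A *sample* is a twice continuously differentiable loss $\ell$ on a closed convex set $\mathcal W\subset\mathbb R^d$, with $\|\nabla\ell\|\le L$ and $\lambda I\preceq\nabla^2\ell\preceq\beta I$ on $\mathcal W$. We consider two data models.

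* **Stored data.** The dataset $D_i$ of client $i$ is its local loss $\ell_i$, which it may process arbitrarily at any time. The global loss is $F=\frac1n\sum_i\ell_i$.
* **Streaming data.** Here $D_i=(\ell_i^1,\dots,\ell_i^T)$, and in iteration $t$ the client can access only $\ell_i^t$. The tuples $(\ell_1^t,\dots,\ell_n^t)$ are i.i.d. over $t$, with arbitrary dependence across clients. The global loss is $F=\frac1n\sum_i\mathbb E\ell_i^1$.

The second model is that of federated stochastic gradient descent (*FedSGD*) when the stochastic gradients are only assumed unbiased and bounded. In both models we assume $\nabla F(w^*)=0$ at the minimizer. The optimality gap of an output $\hat w\in\mathcal W$ is $\xi=\mathbb EF(\hat w)-F(w^*)$, and it never exceeds $L^2/(2\lambda)$.

### B. Random Projection

For $a\sim\mathcal N(0,I_d)$ and any $g\in\mathbb R^d$,

$$\sqrt{\pi/2}\;\mathbb E\big[\|g\|\operatorname{sign}\langle a,g\rangle\,a\big]=g.\tag{1}$$

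We also use Kashin's representation [11]. There are an absolute constant $K_0$ and a $2d\times d$ matrix $U$ with orthonormal columns such that every $g$ equals $U^{\mathsf T}x$ for some $x$ with $\|x\|_\infty\le K_0\|g\|/\sqrt d$.

### C. Differential Privacy

Two inputs $D=(D_1,\dots,D_n)$ and $D'$ are neighbors if they differ at one client. Let $P$ and $P'$ be the output laws of a mechanism on any two neighbors. The mechanism is $(\epsilon,\delta)$-DP if $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if the Rényi divergence of every order $a>1$ from $P$ to $P'$ is at most $a\rho$.

We use three facts from [12]:

* The parameter $\rho$ adds under adaptive composition.
* Inputs that differ at $m$ clients give $\mathrm{KL}(P\|P')\le m^2\rho$.
* $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

### D. MAC AirComp

After phase compensation, we absorb the channel gains into the inputs $X_i^t\in\mathbb R^r$. In iteration $t\in[T]$,

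$$V^t=\sum_{i\in[n]}X_i^t,\qquad Y^t=V^t+Z^t,\qquad Z^t\sim\mathcal N(0,I_r).$$

Public randomness is denoted by $Y^0$. The downlink is unlimited, so all clients know $Y^{<t}=(Y^0,\dots,Y^{t-1})$. We write $Y$ and $V$ for the full sequences.

## III. Problem Formulation and Proposed Approach

Client $i$ has an unlimited private random seed $S_i$, which it keeps throughout training. The seeds are mutually independent and independent of the data and of $Y^0$. In a *protocol*, $X_i^t$ is any measurable function of the accessible data, $S_i$ and $Y^{<t}$. The output $\hat w$ is a function of $Y$.

A protocol is *$(E,\rho)$-admissible* if

1. $\sum_t\|X_i^t\|^2\le E$ for every client and all data, seeds and channel outputs, and
2. the map $D\mapsto(V,Y)$ is $\rho$-zCDP.

Thus learning must succeed at the nominal noise level, while privacy must survive a better receiver. Let $\xi^*_{\rm stream}$ and $\xi^*_{\rm stored}$ be the infimum of the worst-case gap over all $r$, $T$ and admissible protocols, for the worst domain $\mathcal W$.

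### A. One-Bit Random Projection FedSGD

The scheme follows the three stages of [1]. To meet a hard energy budget, we replace Gaussian noise by the randomized rounding of the Poisson binomial mechanism [13]. Let $r\le d$, $R=rT$ and

$$\gamma^2=\min\{1/4,\ n\rho/(c_1R)\},\tag{2}$$

where $c_1$ is the absolute constant found in Appendix B.

**Projection matrix construction:** In each iteration, public randomness supplies independent rows $a_1,\dots,a_r\sim\mathcal N(0,I_d)$.

**Gradient projection:** Client $i$ computes $g_i=\nabla\ell_i^t(w^{t-1})$ and $c_{ik}=(\|g_i\|/L)\operatorname{sign}\langle a_k,g_i\rangle$.

**AirComp:** In channel use $k$, client $i$ sends $\pm\sqrt{E/R}$. It chooses the plus sign independently with probability $(1+\gamma c_{ik})/2$. The PS forms

$$\hat c_k=\frac{\sqrt{R/E}}{n\gamma}\,Y_k^t,\qquad \hat g^t=\frac{L\sqrt{\pi/2}}{r}\sum_{k\in[r]}\hat c_ka_k.$$

It sets $w^t$ to the projection of $w^{t-1}-\frac2{\lambda(t+1)}\hat g^t$ onto $\mathcal W$. The output is $\hat w=\frac2{T(T+1)}\sum_t t\,w^{t-1}$.

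## IV. Main Results

We first bound the information that a private protocol can deliver. We then derive the optimal convergence rates, and finally treat approximate DP.

### A. Privacy analysis

**Theorem 1.** *Consider any $(E,\rho)$-admissible protocol. Let the datasets of clients $1,\dots,m$ have any joint distribution, and let the others be fixed. Then*

$$I(D;Y)\le\min\Big\{m^2\rho,\ \tfrac12m^2E,\ m\sqrt{2n\rho E}\Big\}.$$

*In particular, $I(D;Y)\le\sqrt2\,\Gamma$. If the clients also share a uniform secret key of $k$ nats, the bound holds with $k$ added to the third term.*

*Proof.* Privacy implies that a run on the true data can be explained as a run on dummy data with unusual seeds. The explanation costs about $m^2\rho$ nats, spread over independent clients. A fraction $p$ of the clients, amplified by $1/p$, produces the same mean signal at $p$ times the cost, with variance at most $nE/p$. Optimizing $p$ gives the square root. The details are in Appendix A. ∎

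**Remark 1.** Feedback over an adder channel lets clients agree on secret keys, and clients with a common key can add their noise coherently. Theorem 1 covers such protocols. Its third bound uses only the sum of the received energies, so it also holds under unequal fading with $nE$ replaced by that sum.

### B. Convergence analysis

**Theorem 2.** *The scheme of Sec. III-A is $(E,\rho)$-admissible. On streaming data it satisfies*

$$\xi\lesssim\frac{L^2d}{\lambda}\Big[\frac1{rT}+\frac1{n^2\rho}+\frac1{n^2E}+\frac{rT}{n^3\rho E}\Big].\tag{3}$$

*Proof.* See Appendix B. ∎

The first term of (3) is the cost of projecting. The last is the cost of covering $rT$ dimensions with noise. The next theorem shows that no protocol improves on their balance. Put

$$\alpha=\frac d{n^2\rho}+\frac d{n^2E}+\frac{d^2}{n^3\rho E},\qquad\kappa=\beta/\lambda.$$

**Theorem 3.** *Let $0<\rho\le1$.*

*(a) For streaming data,*

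$$\xi^*_{\rm stream}\asymp\frac{L^2}\lambda\min\{1,d/\Gamma\}.$$

*For $\Gamma\ge1$, the scheme of Sec. III-A attains this rate whenever $r\le d$ and $rT\asymp\Gamma$.*

*(b) For stored data,*

$$\frac{L^2}\lambda\min\{1,\alpha\}\ \lesssim\ \xi^*_{\rm stored}\ \lesssim\ \kappa^2\frac{L^2}\lambda\min\{1,\alpha\}.$$

*Proof.* The upper bounds are in Appendix B and the lower bounds in Appendix C. ∎

**Remark 2.** For $\rho/n\le E\le n\rho$, an order-optimal reduced dimension is

$$r^*\asymp\sqrt{n^3\rho E}\,/\,T,$$

provided this lies in $[1,d]$. Only the product $rT$ matters. Further bandwidth improves no protocol by more than a constant factor.

**Remark 3.** Suppose $d\ll n^2\rho$. With trusted receiver noise, energy $E\asymp\rho$ suffices for the central rate $d/(n^2\rho)$, because the channel itself is a Gaussian mechanism. Without that trust, the necessary and sufficient energy is $E\asymp n\rho$ for streaming data. For stored data with bounded $\kappa$, it is $E\asymp\rho+d/n$.

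### C. Approximate DP and average power

Call a protocol *stateless* if $X_i^t$ is drawn, with fresh private randomness, from a law determined by the accessible data and $Y^{<t}$.

**Theorem 4.** *There is an absolute $c_0>0$ for which the following holds. Let $\Lambda=\ln(4+4n^2E)$, and assume*

$$d\ge\Lambda,\qquad 0<\epsilon\le1,\qquad \delta\le\frac{c_0\epsilon^2}{n^2(1+E)}.$$

*Consider a stateless protocol with $\sum_t\mathbb E\|X_i^t\|^2\le E$ for every client, every local dataset and every fixed sequence of public outputs. If $(V,Y)$ is $(\epsilon,\delta)$-DP, the worst-case gap is*

$$\gtrsim\Lambda^{-4}\frac{L^2}\lambda\min\{1,d/\Gamma\}\ \text{ for streaming data},\qquad\gtrsim\Lambda^{-6}\frac{L^2}\lambda\min\{1,\alpha\}\ \text{ for stored data},$$

*where $\Gamma$ and $\alpha$ are evaluated at $\rho=\epsilon^2$.*

*Proof.* Group privacy is too weak here, so the argument is different. A tracing attack shows that the mean transmitted signals have low effective rank. Their dominant subspace can then be recovered from noisy copies of the unknown parameter, which makes the channel output predictable. See Appendix D. ∎

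Our schemes are stateless, and for $\delta>0$ they are $(\epsilon,\delta)$-DP with $\rho=\epsilon^2/(9\ln(1/\delta))$. Hence Theorem 4 is tight up to powers of $\Lambda$ and $\ln(1/\delta)$, with $\kappa$ bounded in the stored case.

## V. Numerical Results

The table evaluates the streaming rates for $n=10^5$, $\rho=0.1$ and $d=T=10^4$, omitting constants and the factor $L^2/\lambda$. These are values of the formulas and not simulations. The central rate is $10^{-5}$.

| $E$ | $\Gamma$ | $r^*$ | Optimal gap | Bound (3) at $r=d$ |
|---|---|---|---|---|
| $10^2$ | $10^8$ | $10^4$ | $10^{-4}$ | $10^{-4}$ |
| $1$ | $10^7$ | $10^3$ | $10^{-3}$ | $10^{-2}$ |
| $10^{-2}$ | $10^6$ | $10^2$ | $10^{-2}$ | $1$ |

## VI. Conclusion

When zCDP rests on transmitted noise, clients with hard energy budgets and no pre-shared secret can deliver only $O(\sqrt{n^3\rho E})$ nats. The trade-off between projection and noise concentration identified in [1] is therefore a property of the channel, and balancing it is minimax optimal in the streaming model.

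Three cases remain open: $(\epsilon,\delta)$-DP for clients with persistent private randomness, streams that are independent across clients, and the sharp dependence on $\kappa$ for stored data.

## Appendix A: Proof of Theorem 1

For a fixed value $y$ of $Y$, let $X_i(D_i,s_i,y)\in\mathbb R^{rT}$ stack the inputs that client $i$ would send if shown $y$. Let $V(D,s,y)$ be their sum. Write $\varphi(y-v)$ for the standard Gaussian density at $(y^1,\dots,y^T)-v$. Densities of $Y$ are taken relative to the law of $Y^0$ times Lebesgue measure.

Block $t$ of each input depends on $y$ only through $y^{<t}$. Hence, on input $D$, the pair $(S,Y)$ has law

$$\mu(ds)\,\varphi(y-V(D,s,y)),\qquad\mu=\textstyle\bigotimes_i\mu_i,$$

where $\mu_i$ is the law of $S_i$. Let $p_D$ be the marginal density of $Y$.

Fix a reference input $D^\circ$ with the prescribed data at clients $i>m$. For any density $q$ that does not depend on $D$, we have $I(D;Y)\le\sup_D\mathrm{KL}(p_D\|q)$.

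The choice $q=p_{D^\circ}$ gives the bound $m^2\rho$. Next let $q$ be the output density when the first $m$ clients are silent. Conditioning on the seeds and using the chain rule gives

$$\mathrm{KL}(p_D\|q)\le\tfrac12\,\mathbb E\Big\|\sum_{i\le m}X_i\Big\|^2\le\tfrac12m^2E.\tag{4}$$

The third bound takes two steps.

**Step 1: Explaining the run with dummy data.** Draw $(V,Y)$ from the run on $D$. Then draw $S$ from its conditional law given $(V,Y)$ in the run on $D^\circ$. Call the joint law $\tilde P$.

By group privacy, $\tilde P$ has divergence at most $m^2\rho$ from the run on $D^\circ$. In particular it is absolutely continuous with respect to that run, so $V=V(D^\circ,S,Y)$ holds $\tilde P$-almost surely. Let $\pi_y$ be the law of $S$ given $Y=y$ under $\tilde P$. Expanding the divergence gives

$$\mathbb E\,\mathrm{KL}(\pi_Y\|\mu)\le m^2\rho+\Delta,\qquad\Delta=\mathbb E\ln\frac{\varphi(Y-V)}{p_D(Y)}.\tag{5}$$

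Since $(V,Y)$ has its true law, $\Delta$ is the mutual information between $S$ and $Y$ in the run on $D$. Thus $0\le\Delta<\infty$.

**Step 2: Subsampling the explanation.** This step is in the spirit of Maurey's empirical method. Fix $p\in(0,1]$, and let $B_1,\dots,B_n$ be independent Bernoulli$(p)$ variables. Define

$$G(B,s,y)=\frac1p\sum_iB_iX_i(D_i^\circ,s_i,y),\qquad q(y)=\mathbb E_{B,\,S\sim\mu}\,\varphi(y-G(B,S,y)).$$

By causality, $q$ is a probability density. It does not depend on $D$.

Fix $y$. We apply the variational inequality $\ln\mathbb E_Pe^f\ge\mathbb E_{P'}f-\mathrm{KL}(P'\|P)$. Under $P'$, the $B_i$ keep their law. Independently for each $i$, the seed $S_i$ follows the marginal $\pi_{y,i}$ if $B_i=1$, and $\mu_i$ otherwise. Since $\mu$ is a product measure,

$$\mathrm{KL}(P'\|P)=p\sum_i\mathrm{KL}(\pi_{y,i}\|\mu_i)\le p\,\mathrm{KL}(\pi_y\|\mu).$$

Under $P'$, the summands of $G$ are independent. The mean of $G$ is $\bar v=\mathbb E_{\pi_y}V(D^\circ,S,y)$, and $\mathbb E\|G-\bar v\|^2\le nE/p$. Therefore

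$$\ln q(y)\ge\ln\varphi(y-\bar v)-\frac{nE}{2p}-p\,\mathrm{KL}(\pi_y\|\mu).$$

By concavity, $\ln\varphi(y-\bar v)\ge\mathbb E_{\pi_y}\ln\varphi(y-V)$. Averaging over $y\sim p_D$ and using (5),

$$\mathrm{KL}(p_D\|q)\le-\Delta+\frac{nE}{2p}+p(m^2\rho+\Delta)\le\frac{nE}{2p}+p\,m^2\rho.$$

If $nE\le2m^2\rho$, take $p=\sqrt{nE/(2m^2\rho)}$ to obtain $m\sqrt{2n\rho E}$. Otherwise $m^2\rho$ is already smaller than this.

**A shared key.** Include the key in $S$. Under $P'$, draw it from its $\pi_y$-marginal, at a divergence cost of at most $k$. Apply Step 2 conditionally on the key. The final bound increases by at most $k$. ∎

## Appendix B: Proof of Theorem 2 and the Upper Bounds in Theorem 3

**Privacy.** The following estimate is essentially that of [13], and we include a proof. Consider the sum of $n$ independent signs with means $b_j\in[-\gamma,\gamma]$, where $\gamma\le1/2$. Change $b_1$ to $b_1'$.

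Each sign $j\ge2$ can be generated as a fair sign with probability $1/2$, and otherwise as a sign of mean $2b_j$. Reveal which signs are fair and the values of the rest. This can only increase divergences. What remains is the average $s$ of sign 1 and the fair signs. It has $N\sim1+\mathrm{Bin}(n-1,1/2)$ terms.

By exchangeability, the law of $(N,s)$ has density $1+b_1s$ relative to the case $b_1=0$. The likelihood ratio between $b_1$ and $b_1'$ is therefore $1+\chi$, where $|\chi|\le4\gamma|s|$ and $\chi$ has mean zero under $b_1'$. For $0\le x\le1$, Hoeffding's inequality gives

$$\Pr_{b_1'}(|s|>x)\le3\,\mathbb Ee^{-Nx^2/2}\le3\Big(\frac{1+e^{-x^2/2}}2\Big)^n\le3e^{-nx^2/6}.$$

As $|s|\le1$, the variable $\chi$ is sub-Gaussian with variance proxy $O(\gamma^2/n)$. Hence

$$\mathbb E_{b_1'}(1+\chi)^a\le\mathbb E_{b_1'}e^{a\chi}\le e^{O(a^2\gamma^2/n)}.$$

This bounds the Rényi divergences of order $a\ge2$, and monotonicity in $a$ covers the smaller orders. So one channel use is $(c_1\gamma^2/n)$-zCDP for an absolute constant $c_1$. By (2), the $R$ uses together are $\rho$-zCDP. Each client spends exactly $E$.

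**Streaming data.** The estimate $\hat c_k$ is unbiased for $\frac1n\sum_ic_{ik}$. Its variance is at most $v=\gamma^{-2}\big(\frac1n+\frac R{n^2E}\big)$. Since $\gamma^{-2}\le4+c_1R/(n\rho)$,

$$\frac vR\lesssim\frac1{nR}+\frac1{n^2\rho}+\frac1{n^2E}+\frac R{n^3\rho E}.\tag{6}$$

By (1), $\hat g^t$ is unbiased. Its $r$ summands are independent given the gradients, so

$$\mathbb E\|\hat g^t\|^2\le L^2+\frac{\pi L^2d}{2r}(1+v)\le\frac{3L^2d}r(1+v).$$

For our step sizes and averaging weights, [14] shows that $\xi\le2\max_t\mathbb E\|\hat g^t\|^2/(\lambda(T+1))$. With (6), this proves (3). Taking $rT\asymp\Gamma$ proves the upper bound in Theorem 3(a). If $\Gamma<d$, the trivial bound suffices.

**Stored data.** Assume $\alpha<1$, as otherwise the trivial bound suffices. Let $\tau=1-1/(2\kappa)$ and $p_t=(1-\tau)\tau^{T-t}$, so that $\sum_tp_t\le1$. Iteration $t$ receives the budgets $p_tE$ and $p_t\rho$.

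Each client scales the $2d$ Kashin coefficients of its gradient into $[-1,1]$. It sends each coefficient $\lceil np_t\rho/d\rceil$ times by the binary AirComp step. The number $R_t$ of channel uses satisfies $2np_t\rho\le R_t\le2d+2np_t\rho$. By (6), averaging and applying $U^{\mathsf T}$ gives an unbiased gradient estimate with variance $O(L^2\alpha/p_t^2)$.

A projected gradient step of size $1/\beta$ contracts the distance to $w^*$ by the factor $1-1/\kappa\le\tau^2$. Also $\|w^0-w^*\|\le L/\lambda$. Hence

$$\mathbb E\|w^T-w^*\|^2\lesssim\frac{L^2}{\lambda^2}e^{-2T/\kappa}+\frac{L^2\alpha}{\beta^2}\sum_t\frac{\tau^{4(T-t)}}{p_t^2}\lesssim\frac{L^2}{\lambda^2}\big(e^{-2T/\kappa}+\kappa\alpha\big).$$

Take $T=\lceil\kappa\ln(1/\alpha)\rceil$ and use $\xi\le\frac\beta2\mathbb E\|w^T-w^*\|^2$. ∎

## Appendix C: Proof of the Lower Bounds in Theorem 3

Let $\mathcal W$ be the ball of radius $L/(2\lambda)$. Use the samples

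$$\ell(w)=\tfrac\lambda2\|w\|^2-\tfrac L2\langle z,w\rangle,\qquad\|z\|\le1.$$

Let $\bar z$ be the mean of $z$ in the global loss, and put $\hat z=2\lambda\hat w/L$. Then

$$\xi=\frac{L^2}{8\lambda}\,\mathbb E\|\hat z-\bar z\|^2.\tag{7}$$

**Stored data.** Let $\theta$ be uniform on $[-1,1]^d$. Give $z=\theta/\sqrt d$ to the first $m$ clients and $z=0$ to the others, where

$$m=\min\{n,\lfloor m_*\rfloor\},\qquad m_*=\max\big\{\sqrt{d/\rho},\ \sqrt{d/E},\ d/\sqrt{n\rho E}\big\}\ge1.$$

Theorem 1 gives $I(\theta;Y)\le\sqrt2\,d$. By the maximum-entropy property of the Gaussian, every estimator satisfies

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{2d}{\pi e}e^{-2I(\theta;Y)/d}\gtrsim d.$$

Since $\bar z=m\theta/(n\sqrt d)$, we obtain $\mathbb E\|\hat z-\bar z\|^2\gtrsim m^2/n^2\gtrsim\min\{1,\alpha\}$.

**Streaming data.** A constant stream is a special case of stored data. If $E>n\rho$, then $\Gamma=n^2\rho$ and the preceding bound suffices. So assume $E\le n\rho$, which implies $nE\le\Gamma$.

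Let $\theta$ have density $\varpi(\theta)=\prod_j\cos^2(\pi\theta_j/2)$ on $[-1,1]^d$. With independent standard Gaussian vectors $\omega^t$ and $\eta_i^t$, set

$$u_i^t=\theta+\omega^t+\eta_i^t,\qquad z_i^t=\operatorname{sign}(u_i^t)/\sqrt d.\tag{8}$$

Then $\bar z_j=\operatorname{erf}(\theta_j/2)/\sqrt d$. Clipping and inverting this relation turns $\hat z$ into an estimator $\hat\theta$ with $\|\hat\theta-\theta\|^2\le6d\|\hat z-\bar z\|^2$.

We now use the van Trees argument, bounding Fisher information by mutual information as in [15]. The output depends on $\theta$ only through the vectors $\theta+\omega^t$. Integration by parts in $\theta$, with those vectors fixed, gives

$$\mathbb E\Big\langle\hat\theta-\theta,\ \sum_t\omega^t+\nabla\ln\varpi(\theta)\Big\rangle=d.$$

Given $(\theta,S,Y^{\le t})$, later outputs are independent of $\omega^t$. We may therefore replace $\omega^t$ by $b^t=\mathbb E[\omega^t\mid\theta,S,Y^{\le t}]$. The $b^t$ are martingale differences.

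Any law with mean $b$ has divergence at least $\|b\|^2/2$ from $\mathcal N(0,I)$. Hence $\sum_t\mathbb E\|b^t\|^2\le2J$, where

$$J=\sum_tI(\omega^t;Y^t\mid\theta,S,Y^{<t}).$$

Also $\mathbb E\|\nabla\ln\varpi\|^2=\pi^2d$. By Cauchy–Schwarz,

$$\mathbb E\|\hat z-\bar z\|^2\ge\frac d{6(2J+\pi^2d)}.\tag{9}$$

For a stateless protocol, the same proof gives (9) with $S$ omitted from $J$.

Finally, $J\le I(D,S;Y)=I(D;Y)+I(S;Y\mid D)$. Independence of the seeds gives

$$I(S;Y\mid D)\le\sum_iI(S_i;Y\mid D,S_{-i})\le nE/2,$$

where each term is bounded by comparison with the run in which client $i$ is silent. Thus $J\le2\Gamma$ by Theorem 1. Now (7) and (9) complete the proof. ∎

## Appendix D: Proof of Theorem 4

### D.1 Setting

The first $m$ clients hold samples that are fixed functions of $u_i^t=\theta^t+\eta_i^t$. The others hold fixed data. For streaming data we use (8), with $\theta^t=\theta+\omega^t$. For stored data, $\theta^t=\theta$ and $\eta_i^t=\eta_i$ are independent standard Gaussian vectors that do not change with $t$.

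Let $f_{it}(u)$ be the mean of $X_i^t$ given $u_i^t=u$ and $Y^{<t}$. With $\eta\sim\mathcal N(0,I_d)$, put

$$h_{it}(u)=f_{it}(u)-\mathbb E_\eta f_{it}(\theta^t+\eta),\qquad C_t=m\sum_{i\le m}\operatorname{Cov}_\eta f_{it}(\theta^t+\eta).$$

Let $W^t=V^t-\sum_if_{it}(u_i^t)$. Given the data and the past, it has mean zero, and we denote its covariance by $\Sigma_t$. Along every history, the power constraint gives

$$\sum_t\|f_{it}(u_i^t)\|^2\le E,\qquad\sum_t\|h_{it}(u_i^t)\|^2\le4E,\qquad\sum_t\operatorname{tr}\Sigma_t\le nE.$$

For a fixed $i$, let $\tilde u_i$ be an independent copy of $u_i$ given $(\theta^t)_t$. Write $\mathbb E_1$ for the real run and $\mathbb E_0$ for the run in which client $i$ uses $\tilde u_i$. In the latter, $u_i$ is independent of the view given $(\theta^t)_t$.

Let $A$ be any function of the view and of variables drawn before the run. DP gives

$$\mathbb E_1A\le e\,\mathbb E_0A+\delta\sup A\quad\text{if }A\ge0,\text{ and likewise with }0,1\text{ exchanged},\tag{10}$$

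$$\mathbb E_1A\le\mathbb E_0A+2\epsilon\sqrt{\mathbb E_0A^2}+\sqrt{\delta\,\mathbb E_0A^2}+\sqrt{\delta\,\mathbb E_1A^2}.\tag{11}$$

For (11), the two densities satisfy $|p_1-p_0|\le(e^\epsilon-1)p_0+(p_1-e^\epsilon p_0)_++(p_0-e^\epsilon p_1)_+$. Each of the last two terms has integral at most $\delta$, and Cauchy–Schwarz applies.

For a positive semidefinite matrix $C$ with eigenvalues $\sigma_j$, define the effective rank

$$\Psi(C)=\sum_j\min\{\sigma_j,1\}=\min_\Pi\big[\operatorname{rank}\Pi+\operatorname{tr}((I-\Pi)C)\big].$$

The minimum is over orthogonal projections. It is attained by the projection onto the eigenspaces with eigenvalues above 1.

### D.2 Privacy forces low effective rank

**Lemma 1.** $\mathbb E\sum_t\Psi(C_t)\lesssim m\epsilon\sqrt{nE}$.

*Proof.* We use a tracing statistic in the style of [16]. The whitening is suggested by the trace-of-square-root bounds in [10]. Let $H_t=(I+C_t)^{-1/2}$ and

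$$A_i=\sum_t\Big\langle H_th_{it}(u_i^t),\ V^t-\sum_{j\ne i}f_{jt}(u_j^t)-f_{it}(\tilde u_i^t)\Big\rangle.$$

Under $\mathbb E_0$, the second argument is the martingale difference $W^t$ of that run, so $\mathbb E_0A_i=0$. Averaging over $u_i$ and then relabeling $\tilde u_i$ as $u_i$ gives

$$\sum_{i\le m}\mathbb E_0A_i^2=\frac1m\mathbb E\sum_t\operatorname{tr}(H_tC_tH_t\Sigma_t)\le\frac{nE}m.$$

Under $\mathbb E_1$, the second argument is $W^t+h_{it}(u_i^t)-h_{it}(\tilde u_i^t)$. Hence $\mathbb E_1A_i=\mathbb E_1Q_i$, where

$$Q_i=\sum_th_{it}(u_i^t)^{\mathsf T}H_th_{it}(u_i^t)\in[0,4E].$$

In either run, the martingale part of $A_i$ has variance at most $4nE^2$, and the remainder is at most $4E$ in absolute value. By (11) and $m^2\delta E\le\epsilon^2$,

$$\sum_i\mathbb E_1Q_i\le2\epsilon\sqrt{nE}+8mE\sqrt{n\delta}\le10\epsilon\sqrt{nE}.$$

The assumption on $\delta$ also gives $m\delta E\le\epsilon\sqrt E$. So (10) yields

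$$\mathbb E\sum_t\operatorname{tr}(H_tC_t)=m\sum_i\mathbb E_0Q_i\lesssim m\epsilon\sqrt{nE}.$$

Finally, $\min\{\sigma,1\}\le\sqrt2\,\sigma/\sqrt{1+\sigma}$. ∎

### D.3 Recovering the dominant subspace

Put $b=e^\Lambda$ and $N=\lceil32\Lambda\rceil$.

**Lemma 2.** *Let $\eta=N^{-1/2}\sum_{j\le N}\zeta^{(j)}$ with independent standard Gaussian vectors $\zeta^{(j)}$, and write $\zeta=\zeta^{(1)}$. Let $h_i(\eta)$ be mean-zero vectors with $\sum_i\|h_i\|^2\le b$. Put $C=\sum_i\operatorname{Cov}h_i$ and $C(\zeta)=\sum_i\operatorname{Cov}(h_i\mid\zeta)$. Let $\Pi$ project onto the eigenspaces of $C(\zeta)$ with eigenvalues above 1. Then*

$$\mathbb E\operatorname{rank}\Pi\le\Psi(C),\qquad\mathbb E\operatorname{tr}((I-\Pi)C)\le\tfrac12\operatorname{tr}C+5\Psi(C).$$

*Proof.* The function $\Psi$ is concave and monotone, and $\mathbb EC(\zeta)\preceq C$. Therefore

$$\mathbb E\big[\operatorname{rank}\Pi+\operatorname{tr}((I-\Pi)C(\zeta))\big]\le\Psi(C).\tag{12}$$

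Split $h_i=h_i'+h_i''$, where $h_i'$ is the component in the eigenspaces of $C$ with eigenvalues above 1. Define $C'$, $C''$, $C'(\zeta)$ and $C''(\zeta)$ accordingly. Then

$$C=C'+C'',\qquad \operatorname{tr}C''\le\Psi(C),\qquad C'(\zeta)\preceq2C(\zeta)+2C''(\zeta).$$

Together with (12), these give

$$\mathbb E\operatorname{tr}((I-\Pi)C)\le5\Psi(C)+\mathbb E\|C'(\zeta)-C'\|_1.$$

It remains to bound the last term. We may assume $C'\ne0$ and work on its range.

Let $\mathsf D(A\|B)=\operatorname{tr}(A\ln A-A\ln B-A+B)$. This function is jointly convex [17]. The quantum Pinsker inequality [17], applied to classical–quantum states, shows that a random $A\succeq0$ with mean $B$ satisfies

$$\mathbb E\|A-B\|_1\le\sqrt{2\operatorname{tr}B\cdot\mathbb E\,\mathsf D(A\|B)}.$$

Put $G=\sum_ih_i'h_i'^{\mathsf T}$ and $G_j=\mathbb E[G\mid\zeta^{(1)},\dots,\zeta^{(j)}]$. Since $G\preceq bI$ and $C'\succeq I$,

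$$\sum_{j\le N}\mathbb E\,\mathsf D(G_j\|G_{j-1})=\mathbb E\operatorname{tr}(G\ln G)-\operatorname{tr}(C'\ln C')\le\Lambda\operatorname{tr}C'.$$

Average the $j$th term over $\zeta^{(1)},\dots,\zeta^{(j-1)}$ and use joint convexity, as in the tensorization of matrix entropy [18]. This shows that each term is at least $\mathbb E\,\mathsf D(G_1\|C')$. Hence

$$\mathbb E\|G_1-C'\|_1\le\sqrt{2\Lambda/N}\operatorname{tr}C'\le\tfrac14\operatorname{tr}C'.$$

Finally, $G_1-C'(\zeta)$ is positive semidefinite with trace $\sum_i\|\mathbb E[h_i'\mid\zeta]\|^2$. The $N$ projections $\mathbb E[h_i'\mid\zeta^{(j)}]$ are orthogonal and have equal norms. So this trace has mean at most $\operatorname{tr}C'/N\le\frac14\operatorname{tr}C'$. ∎

### D.4 Predicting the channel output

Let $M=\lceil2\Lambda\rceil$. Draw standard Gaussian vectors $\zeta_0,\dots,\zeta_M$, independent of each other and of everything else. Define the side information

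$$\Theta^t=\big(\theta^t+\zeta_l/\sqrt N\big)_{l=0}^M.$$

**Lemma 3.** *There are laws $q_t$, depending only on $(Y^{<t},\Theta^t)$, such that*

$$\mathcal K:=\sum_t\mathbb E\,\mathrm{KL}\big(P_{Y^t\mid u^t,Y^{<t}}\,\big\|\,q_t\big)\lesssim nE+\Lambda^2m\epsilon\sqrt{nE}.$$

*Proof.* Condition on $\theta^t$ and $Y^{<t}$. Apply Lemma 2 to the functions $\sqrt m\,h_{it}(\theta^t+\eta)$, using $\zeta_1$. Project out the resulting subspace, and repeat with $\zeta_2,\dots,\zeta_M$. Let $\Pi_t$ be the sum of these mutually orthogonal projections.

Each step uses only the covariances of the $f_{it}$ under $\mathcal N(\theta^t+\zeta_l/\sqrt N,(1-1/N)I)$. So $\Pi_t$ is determined by $(Y^{<t},\Theta^t)$. Projecting out a subspace does not increase $\Psi$, by eigenvalue interlacing. Moreover, $\operatorname{tr}C_t\le b\,\Psi(C_t)$ and $2^M\ge b$. Thus

$$\mathbb E\operatorname{rank}\Pi_t\le M\,\mathbb E\Psi(C_t),\qquad\mathbb E\operatorname{tr}((I-\Pi_t)C_t)\le11\,\mathbb E\Psi(C_t).\tag{13}$$

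Let $\nu_t$ be the mean of $\sum_if_{it}$ under the corresponding Gaussian law with $l=0$. Set $q_t=\mathcal N(\nu_t,I+b\Pi_t)$ and write $V^t-\nu_t=W^t+e_t$. Then $\|e_t\|^2\le4m^2E\le b$. Convexity and the formula for the divergence between Gaussians give

$$2\,\mathrm{KL}\big(P_{Y^t\mid u^t,Y^{<t}}\|q_t\big)\le\operatorname{tr}\Sigma_t+\big(1+\ln(1+b)\big)\operatorname{rank}\Pi_t+\|(I-\Pi_t)e_t\|^2.$$

Let $\bar h_{it}$ be the mean of $h_{it}$ under the Gaussian law with $l=0$. Then

$$\|(I-\Pi_t)e_t\|^2\le2m\sum_{i\le m}\|(I-\Pi_t)h_{it}(u_i^t)\|^2+2m\sum_{i\le m}\|(I-\Pi_t)\bar h_{it}\|^2.$$

Since $\Pi_t$ does not use $\zeta_0$, the second term has mean at most $2\,\mathbb E\operatorname{tr}((I-\Pi_t)C_t)$. For the first term, sum over $t$ and apply (10) to each client. The resulting mean is at most

$$2e\,\mathbb E\sum_t\operatorname{tr}((I-\Pi_t)C_t)+8m^2\delta E.$$

Now apply (13) and Lemma 1. ∎

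### D.5 Stored data

We bound $\mathbb E\|\hat z-\bar z\|^2$ in (7). The two neighboring inputs $z_1=\pm(1,0,\dots,0)$ give views at total variation distance at most $0.47+\delta$. So the error is always $\gtrsim n^{-2}$. Below, each prescribed $m$ is rounded down and capped at $n$. If it is less than 1, this two-point bound suffices.

*The energy term.* Inequality (4) holds under average power. The argument of Appendix C with $m=\sqrt{d/E}$ gives error $\gtrsim\min\{1,d/(n^2E)\}$.

For the other two terms, let $b_0$ be a large absolute constant. For $i\le m$, set $z_i=u_i/(b_0\sqrt d)$ if this has norm at most 1. Set $z_i=0$ otherwise, and also for $i>m$. Let $\bar u=\frac1m\sum_{i\le m}u_i$. Let $\hat u$ be the projection of $(n/m)b_0\sqrt d\,\hat z$ onto the ball of radius $b_0\sqrt d$.

By the Gaussian tail bound, truncation contributes mean squared error at most $4de^{-b_0^2d/20}$. Since $d\ge\Lambda$, this is an arbitrarily small multiple of $d/\Lambda^2$ when $b_0$ is large. Each lower bound below on $\mathbb E\|\hat u-\bar u\|^2$ therefore transfers to $\mathbb E\|\hat z-\bar z\|^2$, with a factor of order $m^2/(n^2d)$.

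*The privacy term.* This is the standard tracing argument [16]. Take $m=\sqrt d/(20b_0\epsilon)$, and suppose that $\mathbb E\|\hat u-\bar u\|^2\le d/4$. Since $\mathbb E[\sum_i\eta_i\mid u]=\frac m{m+1}\bar u$ and $\mathbb E\|\bar u\|^2\ge d$,

$$\sum_{i\le m}\mathbb E\langle\hat u,\eta_i\rangle=\frac m{m+1}\mathbb E\langle\hat u,\bar u\rangle\ge d/4.$$

By (11), the same sum is at most $2mb_0(\epsilon\sqrt d+\sqrt\delta\,d)$. This is at most $d/5$ when $c_0$ is small, a contradiction. So the error is $\gtrsim\min\{1,d/(n^2\epsilon^2)\}$.

*The joint term.* If $nE>d$, the privacy term dominates it. Otherwise take $m=d/(\Lambda^2\epsilon\sqrt{nE})$. Here $\Theta^t=\Theta$ is the same for all $t$, and Lemma 3 gives

$$I(\bar u;Y\mid\Theta)\le\mathcal K\lesssim d.$$

Given $\Theta$, the vector $\bar u$ is an isotropic Gaussian with coordinate variance at least $1/(1+(M+1)N)\gtrsim\Lambda^{-2}$. The Gaussian rate–distortion bound gives $\mathbb E\|\hat u-\bar u\|^2\gtrsim d/\Lambda^2$, with a constant that does not depend on $b_0$. Hence the error is

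$$\gtrsim\Lambda^{-6}\min\{1,d^2/(n^3\epsilon^2E)\}.$$

### D.6 Streaming data

The energy and privacy terms carry over through constant streams, with no logarithmic loss. For the square-root term we may assume $E\le n\epsilon^2$, since otherwise the privacy term dominates it. Use (8) with $m=n$.

We need the Gaussian strong data-processing inequality [19]. If $\omega\sim\mathcal N(0,I_d)$, $\Theta$ observes $\omega$ in white Gaussian noise at signal-to-noise ratio $s$, and $\Theta-\omega-Y$ is a Markov chain, then $I(\Theta;Y)\le\frac s{1+s}I(\omega;Y)$. When $I(\omega;Y)$ is finite, this is equivalent to

$$I(\omega;Y)\le(1+s)I(\omega;Y\mid\Theta).$$

Apply it in each iteration, conditionally on $(\theta,Y^{<t})$, with $s=(M+1)N\lesssim\Lambda^2$. By Lemma 3 and $nE\le\sqrt{n^3\epsilon^2E}$,

$$\sum_tI(\omega^t;Y^t\mid\theta,Y^{<t})\le(1+s)\mathcal K\lesssim\Lambda^4\sqrt{n^3\epsilon^2E}.$$

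The stateless form of (9), together with (7), completes the proof. ∎
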